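# The Kruskal Rank of Tensor Ring Subchain Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampled alternating least squares for the tensor ring decomposition fits each core using a few rows of a structured design matrix, the subchain matrix. We ask which sets of rows determine the core. For generic cores of rank $R$, we show that every set of $R^2$ distinct rows does, whatever the number and sizes of the modes. For unequal ranks, any $\kappa$ distinct rows are independent, where $\kappa$ is the product of the two smallest ranks, and this is sharp. The proof passes from the ring to a truncated skew polynomial ring over a finite field. We also give a quantitative version: for an $N$-way ring with random orthogonal slices, any prescribed set of $R^2\,\mathrm{poly}(N,\log R)$ rows is well conditioned, however many indices the rows share.

## 1 Introduction

Tensor decompositions are used to compress neural networks (Novikov et al., 2015), fill in missing data (Wang et al., 2017) and analyze multiway measurements (Kolda & Bader, 2009). The tensor train (TT) format (Oseledets, 2011) writes each entry as a product of small matrices. The tensor ring (TR) format (Zhao et al., 2016) closes this product with a trace. A ring is usually fitted by alternating least squares (ALS). With $N$ modes of size $I$ and all ranks equal to $R$, each ALS step has a design matrix of size $I^{N-1}\times R^2$, with one row for each fiber of the data tensor.

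Malik & Becker (2021) keep only $J$ of these rows. Their guarantee needs $J>R^{2N}$, while their experiments start the search for a sample size at $J=2R^2$. They also obtain good results with uniform sampling, which suggests that few sets of rows are bad. This leads to a question that involves no sampling distribution: *which sets of rows give a subproblem with a unique solution?*

The rows are far from unrelated, since all $I^{N-1}$ of them are built from $(N-1)I$ matrices. When $I=2$, half of the rows in any set share a factor in any given mode. One might expect grids and other overlapping patterns to force linear dependencies. We show that no pattern of at most $R^2$ rows does. Our contributions are as follows:

- We prove that any $\kappa=\min_{j\ne k}R_jR_k$ distinct rows of a generic subchain matrix are independent, and that $\kappa$ is sharp.
- We prove that every minor of order at most $\kappa$ is nonzero in every unfolding of a generic ring along consecutive modes.
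- We deduce that, for almost every input, the subproblems of sampled ALS remain uniquely solvable as long as each sample contains $R^2$ distinct rows.
- We bound the condition number of any prescribed set of rows when the slices are random orthogonal matrices.

## 2 Related Work

Existing guarantees for sampled TR-ALS concern random rows and arbitrary cores. Malik (2022) removes the exponential dependence on $N$ from the bound of Malik & Becker (2021). Malik et al. (2022) sample from the exact leverage scores and need $O(R^2\log R)$ rows at constant accuracy. Khoo et al. (2021) design structured sample sets and observe that the choice should matter little provided the subproblem is well posed. Chen et al. (2020) prove generic unique solvability for the first sweep of unsampled, overparameterized ALS. The proof of our Corollary 4 uses a measure-zero argument of the same kind.

For the CP decomposition the design matrix is a Khatri–Rao product. The Vandermonde substitution of Jiang et al. (2001) shows that any $R$ rows of a generic product with $R$ columns are independent. With diagonal slices, this gives independence of any $R$ rows of a subchain matrix. Taking limits replaces $R$ by the border subrank of iterated matrix multiplication, for which a lower bound of order $R^2/N$ is known (Chang et al., 2026). We know of no better earlier bound. For $N\ge3$ this route cannot exceed $\lceil3R^2/4\rceil$ (Kopparty et al., 2020; Chang et al., 2026).

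Klep & Špenko (2016) construct one particular family of $R^2$ independent words in generic matrices, and Jia & Capel (2024) apply it to matrix product states. They use the same matrices in every position. In that setting the statement for *every* family is false; see Remark 3. The generic rank of the *whole* subchain matrix is a quantum max-flow (Cui et al., 2016), and it can fall below the corresponding minimum cut even for two cores (Gesmundo et al., 2024). Lancien & Pérez-García (2022) bound the conditioning of the whole matrix for one or two Gaussian cores with large mode size.

Our algebraic proof uses the description of matrices over a finite field by skew polynomials, which goes back to Ore (1933) and underlies the codes of Gabidulin (1985). Our probabilistic proof uses Weingarten calculus (Collins & Śniady, 2006) in the manner of random tensor network computations (Hayden et al., 2016). Expansions over walks appear in Collins & Matsumoto (2017), and centered moments in Bordenave & Collins (2024). The additional ingredient here is a counting bound that holds for an arbitrary set of rows.

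## 3 Preliminaries

We write $[I]=\{1,\dots,I\}$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. There are $N\ge2$ modes, numbered cyclically.

### 3.1 Tensor Ring Decomposition

The cores are $\mathcal G^{(j)}\in\mathbb R^{R_{j-1}\times I_j\times R_j}$, with $R_0=R_N$. Their slices are $A^{(j)}_i=\mathcal G^{(j)}(:,i,:)$. The ring $\mathrm{TR}(\mathcal G)$ has entries
$$\mathrm{TR}(\mathcal G)(i_1,\dots,i_N)=\operatorname{tr}\big(A^{(1)}_{i_1}\cdots A^{(N)}_{i_N}\big).$$

An *arc* is a nonempty proper set of cyclically consecutive modes. A *word* $w$ on an arc assigns an index $w(j)\in[I_j]$ to each mode $j$ of the arc. We write $A_w$ for the product of the corresponding slices, in order.

The *subchain matrix* $G^{\ne n}_{[2]}$ has one row $\operatorname{vec}(A_w)^\top$ for each word on the arc $n+1,\dots,n-1$. For a set $W$ of such words, $G_W$ is the submatrix with those rows. An *arc unfolding* of the ring is the matrix with entries $\operatorname{tr}(A_uA_v)$, where $u$ and $v$ run over the words on an arc and on its complement.

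ALS updates core $n$ by regressing the mode-$n$ fibers of the data tensor $\mathcal X$ on $G^{\ne n}_{[2]}$. The algorithm TR-ALS-Sampled of Malik & Becker (2021) uses only $J$ random words. It draws each index in proportion to the leverage scores of the matrix $G^{(j)}_{(2)}$, whose rows are the vectorized slices of core $j$. Each squared residual is weighted by the inverse probability of its word.

### 3.2 Kruskal Rank

The *Kruskal rank* of a matrix is the largest $k$, at most the number of rows, such that any $k$ of its rows are linearly independent. This is the row version of the notion in Kruskal (1977).

A property holds for *generic* cores if it holds outside the zero set of a nonzero polynomial in their entries. It then holds almost surely for independent Gaussian entries.

## 4 Tensor Ring Least Squares on Arbitrary Rows

Our main result holds simultaneously for all sets of rows.

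**Theorem 1.** *Let $\kappa=\min_{1\le j<k\le N}R_jR_k$. For any mode sizes, generic cores have the following properties.*

*(a) For every $n$, any set of at most $\kappa$ distinct rows of $G^{\ne n}_{[2]}$ is linearly independent.*

*(b) In every arc unfolding of $\mathrm{TR}(\mathcal G)$, every square submatrix of order at most $\kappa$ is invertible.*

If all ranks equal $R$, part (a) says that every $R^2\times R^2$ submatrix of $G^{\ne n}_{[2]}$ is invertible. The number of columns also equals $\kappa$ whenever $R_{n-1}$ and $R_n$ are the two smallest ranks.

**Remark 2 (Sharpness).** Cutting two bonds of smallest rank splits the ring into two arcs. Suppose the arc not containing $n$ carries more than $\kappa$ words. Their products lie in a matrix space of dimension $\kappa$, so any $\kappa+1$ of them are dependent. Fixing the remaining indices gives $\kappa+1$ dependent rows. The generic Kruskal rank of $G^{\ne n}_{[2]}$ is then exactly $\kappa$.

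**Remark 3 (Shared cores).** Theorem 1 fails if all cores are required to be equal. Let $A$ and $B$ be two generic $R\times R$ slices. In an eigenbasis of $A$, the products $A^kBA^{N-2-k}$ with $0\le k\le N-2$ all have the same diagonal. They span at most $R^2-R+1$ dimensions, however large $N$ is.

The proof of Theorem 1 splits a set of words at the first mode where they disagree, and uses one slice to move the span of one part away from the span of the other. Low-rank matrices in the spans obstruct this step. We therefore pass to an algebra whose left ideals form a single chain. There the singular elements can be counted, and the count is preserved by the induction. All proofs not given in this section are in the supplement.

### 4.1 Unique Solvability Along the Iteration

From now on all ranks equal $R$. Theorem 1 covers a Gaussian initialization, but later iterates depend on the data and on earlier samples. The conclusion nevertheless persists.

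**Corollary 4.** *For almost every pair consisting of a data tensor and initial cores, the following holds in every run of TR-ALS-Sampled. As long as each sample contains at least $R^2$ distinct words, every subproblem has a unique solution, and every iterate satisfies the conclusions of Theorem 1.*

A sample with fewer than $R^2$ distinct words never gives a unique solution, so the condition is exact. For these runs the corollary also proves the standing assumption of Malik & Becker (2021) that no subchain vanishes.

### 4.2 Corrupted Fibers and Skeletons

Suppose the data is a generic ring and all cores but one are known. By Theorem 1(a), two different values of the remaining core agree on fewer than $R^2$ fibers. Hence any $R^2+2s$ fibers determine that core, even if $s$ of them have been replaced by arbitrary vectors.

Every arc unfolding has rank at most $R^2$. By Theorem 1(b), the TT ranks of a generic ring are therefore
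$$r_k=\min\big(R^2,\ I_1\cdots I_k,\ I_{k+1}\cdots I_N\big).$$
Moreover, the skeleton decomposition of the $k$th unfolding is exact for *every* choice of $r_k$ rows and $r_k$ columns.

### 4.3 Conditioning

A bound on the condition number requires an assumption on the slices, because rows that all begin with the same ill-conditioned slice inherit its small singular values. We consider orthogonal slices. A set of modes *separates* $W$ if any two distinct words of $W$ differ in one of those modes.

**Theorem 5.** *Let $R\ge2$, and fix a set $W$ of $J\ge R^2$ rows of $G^{\ne n}_{[2]}$. Choose $m$ modes that separate $W$; the choice $m=N-1$ is always available. Let the slices in these modes be independent Haar orthogonal matrices, and let the other slices be arbitrary fixed orthogonal matrices. With $p=2\lceil\ln R\rceil$,*
$$\mathbb E\,\Big\|\frac RJ\,G_W^\top G_W-I\Big\|_2\le 15\,p\,(p+2m+2)\,\frac{R}{\sqrt J}.$$

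By Markov's inequality, the norm is at most $\varepsilon<1$ with probability $1-\delta$ once
$$J\ge C\,R^2(m+\log R)^2\log^2R\,/(\varepsilon\delta)^2,$$
where $C$ is an absolute constant. Pairwise independence of the rows alone would require $J$ of order $R^4$.

On this event $W$ is a nearly optimal design. If the other cores are known and the data has independent centered noise of variance $\tau^2$, the least squares core has mean squared error
$$\tau^2I_n\operatorname{tr}\big((G_W^\top G_W)^{-1}\big)\le\frac{\tau^2I_nR^3}{(1-\varepsilon)J}.$$
No set of $J$ rows gives less than $\tau^2I_nR^3/J$, since $\operatorname{tr}(G_W^\top G_W)=JR$.

Table 1 compares the guarantees. The first two allow an arbitrary right hand side, which no prescribed proper subset of the rows can do.

**Table 1.** Row counts at constant accuracy and failure probability.

| Result | Cores | Rows | Number of rows | Conclusion |
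|---|---|---|---|---|
| Malik & Becker (2021) | arbitrary | random | $O(R^{2N}\log R)$ | relative error |
| Malik et al. (2022) | arbitrary | random | $O(R^2\log R)$ | relative error |
| Klep & Špenko (2016) | generic | one special set | $R^2$ | unique solution |
| Theorem 1 | generic | every set | $R^2$ | unique solution |
| Theorem 5 | Haar | any prescribed set | $O(R^2(N+\log R)^2\log^2R)$ | well conditioned |

## 5 Conclusion

For a generic tensor ring with equal ranks, unique solvability of a sampled subproblem depends only on the number of distinct rows. For unequal ranks and large modes, the Kruskal rank of the subchain matrix is the product of the two smallest ranks. With random orthogonal slices, any moderately larger prescribed set of rows is also well conditioned.

These results do not address convergence of ALS, and Theorem 5 does not apply to its later iterates. We do not know whether the factors of $m$ and $\log R$ in that theorem are necessary. It would also be interesting to know whether the design matrices of a generic $\lambda$-edge-connected tensor network with bond dimension $R$ always have every $R^\lambda$ rows independent. Theorem 1 proves this for cycles.

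# Supplementary Material

## A Missing Proofs

### A.1 Proof of Theorem 1

Let $a\le b$ be the two smallest ranks, so that $\kappa=ab$. Let $q\equiv1\pmod b$ be a prime power; there are arbitrarily large ones. Put $F=\mathbb F_q$ and $K=\mathbb F_{q^b}$. Let $\sigma(\alpha)=\alpha^q$, and let $\operatorname{Tr}:K\to F$ be the field trace.

Let $\mathcal P$ be the ring of polynomials $\sum_s\alpha_sz^s$ over $K$ with the multiplication rule $z\alpha=\sigma(\alpha)z$. The quotient $\mathcal P_t=\mathcal P/\mathcal Pz^t$ is an $F$-algebra of dimension $tb$. Throughout this subsection, dimensions and independence are over $F$.

The *order* of a nonzero element of $\mathcal P_t$ is the least $s$ with $\alpha_s\ne0$. The units are the elements of order zero, and an element $f$ of order $s$ is a unit times $z^s$. Hence
$$\mathcal P_tf=\mathcal P_tz^s,\qquad |\mathcal P_tf|=q^{(t-s)b}.\tag{1}$$
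Call a subspace $V\subseteq\mathcal P_t$ *balanced* if
$$\dim(V\cap\mathcal P_tz^s)=\max(\dim V-sb,\,0)\qquad(0\le s\le t).$$
Equivalently, its image in each $\mathcal P_s$ has dimension $\min(\dim V,sb)$.

**Lemma 6.** *Let $V_1,V_2\subseteq\mathcal P_t$ be balanced, with dimensions satisfying $d_1+d_2\le tb$. With probability at least $1-3/(q-1)$, a uniformly random $g\in\mathcal P_t$ is a unit and satisfies $V_1\cap gV_2=0$.*

*Proof.* Let $Y$ count the pairs $(f_1,f_2)\in V_1\times V_2$ of nonzero elements of equal order with $gf_2=f_1$. Pairs of order $s$ exist only if $d_1,d_2>sb$, and then there are at most $q^{d_1+d_2-2sb}$ of them. By (1), each satisfies $gf_2=f_1$ with probability $q^{-(t-s)b}$. Thus
$$\mathbb EY\le\sum_{s\ge0}q^{d_1+d_2-tb-sb}\le2.$$
If $g$ is a unit and $V_1\cap gV_2\ne0$, then $Y\ge q-1$, since units preserve order and a solution can be multiplied by scalars. This has probability at most $2/(q-1)$. The probability that $g$ is not a unit is $q^{-b}$. ∎

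Given elements $x^{(j)}_i\in\mathcal P_a$, let $x_w$ be their product along the word $w$. The empty word has product $1$.

**Lemma 7.** *Let the $x^{(j)}_i$ be independent and uniform in $\mathcal P_a$. Fix $1\le t\le a$ and a set $W$ of at most $tb$ words on a common arc. With probability tending to $1$ as $q\to\infty$, the images of the $x_w$, $w\in W$, span a balanced subspace of $\mathcal P_t$ of dimension $|W|$.*

*Proof.* We induct on $|W|$, simultaneously for all $t$ and all arcs, allowing the empty arc. With probability tending to $1$, all $x^{(j)}_i$ are units. This settles $|W|=1$.

Let $|W|\ge2$. We first prove independence in $\mathcal P_t$. A common prefix contributes a unit on the left and can be removed. We may therefore assume that the words do not all agree in their first mode $j$.

Choose an index $i$ that occurs in this mode. Let $W_1$ consist of the words with $w(j)\ne i$. Let $W_2$ consist of the other words, with their first index deleted. Both sets are smaller than $W$. By induction, their spans $V_1,V_2\subseteq\mathcal P_t$ are balanced and have dimensions $|W_1|,|W_2|$, with probability tending to $1$.

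Neither span depends on $g=x^{(j)}_i$, and the span for $W$ is $V_1+gV_2$. Conditioning on all other elements and applying Lemma 6 shows that this sum has dimension $|W|$ with probability tending to $1$.

For balance, apply the independence statement in each $\mathcal P_s$, $1\le s\le t$, to a subset of $\min(|W|,sb)$ words of $W$. ∎

Define a linear functional on $\mathcal P_a$ by $\phi(\sum_s\alpha_sz^s)=\operatorname{Tr}(\alpha_{a-1})$. For a subspace $V$, put
$$V^\perp=\{f:\phi(ff')=0\text{ for all }f'\in V\}.$$

**Lemma 8.** *If $V\subseteq\mathcal P_a$ is balanced of dimension $r$, then $V^\perp$ is balanced of dimension $ab-r$.*

*Proof.* If $f$ has lowest term $\alpha z^s$, then $\phi(f\beta z^{a-1-s})=\operatorname{Tr}(\alpha\sigma^s(\beta))$, which is nonzero for some $\beta\in K$. The form $\phi(ff')$ is therefore nondegenerate. A dimension count gives $(\mathcal P_az^{a-s})^\perp=\mathcal P_az^s$, so
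$$V^\perp\cap\mathcal P_az^s=(V+\mathcal P_az^{a-s})^\perp.$$
The dimension of this space is the codimension of the image of $V$ in $\mathcal P_{a-s}$, which is $\max(ab-r-sb,0)$. ∎

The next lemma realizes products in $\mathcal P_a$ as the lowest-order term of a tensor ring. Let $y$ be an indeterminate.

**Lemma 9.** *Let $c\in[N]$, and let the $x^{(j)}_i\in\mathcal P_a$ be arbitrary. There are cores over $F[y]$, with $c$th rank $a$ and all other ranks $b$, such that*
$$\mathrm{TR}(\mathcal G)(i_1,\dots,i_N)\equiv y^{a-1}\,\phi\big(x^{(1)}_{i_1}\cdots x^{(N)}_{i_N}\big)\pmod{y^a}.$$

*Proof.* Fix a basis of $K$ over $F$. Regard $\sigma$, and multiplication by each $\alpha\in K$, as $b\times b$ matrices. Then
$$\psi\Big(\sum_s\alpha_sz^s\Big)=\sum_sy^s\alpha_s\sigma^s$$
is a ring homomorphism from $\mathcal P$ to $F[y]^{b\times b}$.

If $b$ divides $s$, then $\operatorname{tr}(\alpha\sigma^s)=\operatorname{Tr}(\alpha)$. Otherwise this trace is zero. Indeed, if $\sigma^s(\beta)\ne\beta$, then $\alpha\sigma^s$ is the commutator of $\beta$ and $\alpha(\beta-\sigma^s(\beta))^{-1}\sigma^s$.

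By the normal basis theorem, $\sigma$ is similar to a cyclic shift. Since $q\equiv1\pmod b$, it has distinct eigenvalues $\zeta_1,\dots,\zeta_b\in F$. Thus
$$\Pi=\sigma\prod_{s=1}^{b-a}(\sigma-\zeta_s)$$
has rank $a$. It is a linear combination of the $\sigma^e$ with $1\le e\le b-a+1$, and the top coefficient is $1$. For $0\le s\le a-1$, the sum $e+s$ is divisible by $b$ only when $e=b-a+1$ and $s=a-1$. Hence
$$\operatorname{tr}(\Pi\,\psi(f))\equiv y^{a-1}\phi(f)\pmod{y^a},\tag{2}$$
where $\phi$ is evaluated on the image of $f$ in $\mathcal P_a$.

Let $\theta$ be the automorphism of $\mathcal P$ that applies $\sigma^{a-1}$ to each coefficient. Then
$$\phi(f'f)=\phi(\theta(f)f').\tag{3}$$
It suffices to check this for $f=\alpha z^s$ and $f'=\beta z^{a-1-s}$, where it follows from the invariance of $\operatorname{Tr}$ under $\sigma^s$.

Lift the $x^{(j)}_i$ to $\mathcal P$. Use the slices $\psi(\theta^{-1}(x^{(j)}_i))$ for $j\le c$ and $\psi(x^{(j)}_i)$ for $j>c$, and insert $\Pi$ after core $c$. By cyclicity of the trace, (2) and (3), the entries have the required form. Finally, factor $\Pi$ into a $b\times a$ and an $a\times b$ matrix, and absorb these into the two adjacent cores. ∎

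*Proof of Theorem 1.* We begin with (b). After renumbering, the two arcs are $1,\dots,k$ and $k+1,\dots,N$. Fix sets $W$ and $W'$ of $r\le ab$ words on them.

By Lemma 7, for large $q$ we can choose the $x^{(j)}_i$ so that the corresponding spans $V,V'\subseteq\mathcal P_a$ are balanced of dimension $r$. By Lemmas 8 and 6, some unit $g$ satisfies $(V')^\perp\cap gV=0$. Replace each $x^{(1)}_i$ by $gx^{(1)}_i$. The matrix
$$\Phi=[\phi(x_ux_v)]_{u\in W,\,v\in W'}$$
is now invertible, since a nonzero left null vector would give a nonzero element of that intersection.

Apply Lemma 9 with $R_c=a$, and pad the slices with zeros to reach the prescribed ranks. The minor indexed by $W\times W'$ equals $y^{r(a-1)}\det\Phi$ plus higher powers of $y$, so it is nonzero. This minor is a polynomial with integer coefficients in the core entries. Since it takes a nonzero value over $F[y]$, it is not the zero polynomial. The product of these finitely many polynomials proves (b) over $\mathbb R$.

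For (a), let $|W|\le\kappa$. The matrix $G_W$ does not involve core $n$, so we may take $I_n=|W|$. Up to the ordering of the columns of its factors, $G_WG^{(n)\top}_{(2)}$ is then a square submatrix of an arc unfolding. By (b) it is invertible for some real cores. Thus some minor of $G_W$ of order $|W|$ is a nonzero polynomial. Taking the product over all $n$ and $W$ finishes the proof. ∎

### A.2 Proof of Corollary 4

Let $D$ be a nonzero polynomial in the cores whose nonvanishing implies both conclusions of Theorem 1.

Where $D\ne0$, any $\min(I_j,R^2)$ slices of core $j$ are independent, because a dependence among them gives one among the rows of a subchain. Hence $G=G^{(j)}_{(2)}$ has full rank and no zero row. Its leverage scores are positive. They all equal $1$ if $I_j\le R^2$, and otherwise they form the diagonal of $G(G^\top G)^{-1}G^\top$.

For a fixed sample with at least $R^2$ distinct words, the weighted normal equations are therefore nonsingular. The update is a rational function of the data and the current cores, defined wherever $D\ne0$.

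Fix a finite sequence of such samples, and choose cores $\mathcal G^*$ with $D(\mathcal G^*)\ne0$. If the data is $\mathrm{TR}(\mathcal G^*)$ and the initial cores are $\mathcal G^*$, every update returns $\mathcal G^*$, because that solution has zero residual and is unique.

Consequently, the composition of $D$ with any initial segment of the updates is a rational function of the input that is defined and nonzero at this point. It is then defined and nonzero almost everywhere. There are only countably many finite sequences of samples, so the union of the exceptional sets has measure zero. ∎

### A.3 Proof of Theorem 5

Label the factors of $(\mathbb R^R)^{\otimes2p}$ by $1,1',\dots,p,p'$, and put $\omega=R^{-1/2}\sum_re_r\otimes e_r$. For a pairing $\pi$ of these labels, let $\xi_\pi$ be the unit vector with a copy of $\omega$ on each pair.

We use two known results.

- For a Haar orthogonal $U$, the matrix $\mathbb E\,U^{\otimes2k}$ is the orthogonal projection onto the span of the pairing vectors on $2k$ factors (Collins & Śniady, 2006).
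- Suppose each coordinate of a finitely supported random vector belongs to at least two members of a family of coordinate sets. Then twice its entropy is at most the sum of the entropies of its restrictions to those sets. This is Shearer's inequality (Chung et al., 1986).

Adding the edges $\{k,k'\}$ to a pairing $\pi$ gives a union of loops. These partition $[p]$ into the *blocks* of $\pi$. The pairing $\gamma=\{\{k',k+1\}:k\in[p]\}$, with indices modulo $p$, has a single block.

Two pairings are *adjacent* if one arises from the other by re-pairing the four labels in two of its pairs. Such a step merges two blocks, splits one block in two, or leaves the blocks unchanged. Let $T$ be the adjacency matrix, whose row sums are $p(p-1)$. Put $Z=T/R$ and $Q=(I-\omega\omega^\top)^{\otimes p}$, where the $k$th factor of $Q$ acts on $k,k'$. Matrix inequalities below are entrywise.

**Lemma 10.** *Suppose $R>2p^2$.*

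*(i) Let $O=\bigotimes_k(O_k\otimes O_k)$ with each $O_k$ orthogonal. Then*
$$|\xi_\pi^\top OQ\,\xi_\rho|\le\big[(I-Z)^{-1}(I-2Z)^{-1}\big](\pi,\rho).$$
*The left side is zero if $\rho$ has a block of size one.*

*(ii) The Gram matrix $\Gamma$ of any set of pairing vectors is invertible, and*
$$|\Gamma^{-1}(\pi,\rho)|\le\big[(I-Z)(I-2Z)^{-1}\big](\pi,\rho).$$

*Proof.* All series below converge because $\|Z\|_2<1/2$.

Suppose $\pi\cup\rho$ has $p-d$ loops. Each loop contributes the trace of an orthogonal matrix, so $|\xi_\pi^\top O\xi_\rho|\le R^{-d}$. Splitting the loops one step at a time gives a walk of length $d$ from $\pi$ to $\rho$. Hence
$$|\xi_\pi^\top O\xi_\rho|\le Z^d(\pi,\rho)\le(I-Z)^{-1}(\pi,\rho).\tag{4}$$

The $k$th factor of $Q$ annihilates $\xi_\rho$ if $\{k,k'\}\in\rho$. Otherwise it maps $\xi_\rho$ to $\xi_\rho-R^{-1}\xi_{\rho'}$, where $\rho'$ is the neighbor of $\rho$ containing $\{k,k'\}$. Let $T_k$ be the zero-one matrix recording these moves. A step creates two pairs, so $\sum_kT_k\le2T$. It follows that $Q\xi_\rho=\sum_{\rho'}C(\rho',\rho)\xi_{\rho'}$ with
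$$|C|\le\prod_k(I+T_k/R)\le\sum_{t\ge0}(2Z)^t.$$
Together with (4), this proves (i).

For (ii), (4) gives $\Gamma=I+E$, where $E$ is nonnegative and bounded by the corresponding entries of $Z(I-Z)^{-1}$. The Neumann series for $\Gamma^{-1}$ is therefore dominated by
$$\sum_{t\ge0}\big(Z(I-Z)^{-1}\big)^t=(I-Z)(I-2Z)^{-1}.\qquad∎$$

Number the separating modes $1,\dots,m$ in their order along the arc. A word of $W$ is determined by its indices in these modes. Call $(w_1,\dots,w_p)\in W^p$ *compatible* with pairings $\pi_1,\dots,\pi_m$ if, for each $j$, the map $k\mapsto w_k(j)$ is constant on the blocks of $\pi_j$.

**Lemma 11.** *Suppose $\pi_1,\dots,\pi_m$ have no blocks of size one and lie on a closed walk of length $\ell$ from $\gamma$. Then at most $\min(J^{p/2},J^{1+\ell/2})$ tuples are compatible with them.*

*Proof.* Choose a compatible tuple uniformly at random. Describe it by one index for each mode $j$ and each block of $\pi_j$. The word $w_k$ corresponds to the coordinates whose block contains $k$, and it has entropy at most $\log J$. Each coordinate belongs to at least two words. By Shearer's inequality, the tuple has entropy at most $\frac p2\log J$. This is the first bound.

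For the second, note that the walk has equally many splits and merges, and so at most $\ell/2$ splits. We follow the walk while maintaining a set $S\subseteq[p]$ that meets every block. Start with $S=\{1\}$. At a split, one of the two new blocks already meets $S$, and we add an element of the other.

The final set has at most $1+\ell/2$ elements and meets every block of every $\pi_j$. The words $(w_k)_{k\in S}$ therefore determine a compatible tuple. ∎

*Proof of Theorem 5.* Define
$$\Delta_w=R^{-1}\operatorname{vec}(A_w)\operatorname{vec}(A_w)^\top-R^{-2}I,\qquad\Delta=\sum_{w\in W}\Delta_w.$$
The matrix in the theorem is $R^2\Delta/J$. Put $L=2m+2$ and $B=2p(p+L)$. Since $2e^2<15$, it suffices to show that
$$\mathbb E\|\Delta\|_2\le e^2B\sqrt J/R.\tag{5}$$

Suppose first that $R<B$. If $w\ne w'$, then $A_w$ contains a Haar slice absent from $A_{w'}$. Averaging over that slice gives $\mathbb E\operatorname{tr}(\Delta_w\Delta_{w'})=0$. Also $\operatorname{tr}\Delta_w^2=1-R^{-2}$. Thus $\mathbb E\|\Delta\|_F^2\le J$, which implies (5).

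Now suppose $R\ge B$, so that Lemma 10 applies. Since $(A_w\otimes A_w)\omega=\omega$,
$$\Delta_w\big((r,s),(r',s')\big)=R^{-1}\big[(A_w\otimes A_w)(I-\omega\omega^\top)\big]\big((r,r'),(s,s')\big).$$
Summing over the indices gives
$$\operatorname{tr}(\Delta_{w_1}\cdots\Delta_{w_p})=\xi_\gamma^\top\Big(\bigotimes_{k=1}^pA_{w_k}\otimes A_{w_k}\Big)Q\,\xi_\gamma.$$
The tensor product factors along the modes, and the projection $Q$ commutes with every factor. Taking expectations in the separating modes yields
$$\mathbb E\operatorname{tr}(\Delta_{w_1}\cdots\Delta_{w_p})=\xi_\gamma^\top\,O^{(0)}Q\,P_1\,O^{(1)}Q\,P_2\cdots P_m\,O^{(m)}Q\,\xi_\gamma.\tag{6}$$
The matrices $O^{(j)}$ collect the fixed slices and have the form in Lemma 10(i). The matrix $P_j$ projects onto the span of those $\xi_\pi$ for which $k\mapsto w_k(j)$ is constant on the blocks of $\pi$.

Write $P_j=\sum_{\pi_j,\rho_j}\Gamma_j^{-1}(\pi_j,\rho_j)\xi_{\pi_j}\xi_{\rho_j}^\top$, where $\Gamma_j$ is the Gram matrix of these vectors. Apply Lemma 10 and sum over each $\rho_j$ without restriction. This bounds the absolute value of (6) by
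$$\sum_{\pi_1,\dots,\pi_m}\ \prod_{j=0}^m(I-2Z)^{-2}(\pi_j,\pi_{j+1}),\qquad\pi_0=\pi_{m+1}=\gamma.$$
The sum runs over pairings that have no blocks of size one and with which the tuple is compatible. For the factor $j=0$ we used $(I-Z)^{-1}\le(I-2Z)^{-1}$.

Expand each factor in powers of $T$, and define $c_\ell$ by $\sum_\ell c_\ell\eta^\ell=(1-\eta)^{-L}$. There are at most $p^{2\ell}$ walks of length $\ell$ from $\gamma$. Summing over all tuples and applying Lemma 11, we obtain
$$\mathbb E\operatorname{tr}\Delta^p\le\sum_{\ell\ge0}c_\ell\,(2p^2)^\ell R^{-\ell}\min(J^{p/2},J^{1+\ell/2}).$$
Using first $J\ge R^2$ and then $R\ge B\ge1$,
$$R^{-\ell}\min(J^{p/2},J^{1+\ell/2})\le J^{p/2}R^{-\max(\ell,p-2)}\le J^{p/2}(B/R)^{p-2}B^{-\ell}.$$
Moreover, $\sum_\ell c_\ell(2p^2/B)^\ell=(1+p/L)^L\le e^p$. Therefore
$$\mathbb E\operatorname{tr}\Delta^p\le R^2\big(eB\sqrt J/R\big)^p.$$
The matrix $\Delta$ is symmetric, $p$ is even, and $R^{2/p}\le e$. Taking $p$th roots gives (5). ∎
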